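# The Price of Resolution in Factored Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Factored Block MDP, latent factors emit an observation made of $m$ atoms, such as pixels, and the agent is not told which factor emits which atom. Misra et al. (2021) learn these MDPs from a number of episodes logarithmic in $m$. They assume margin, reachability and realizability, and that any two atoms of a factor are $\beta$-dependent in total variation. We determine how far the dependence on $m$ can be improved under these assumptions. As $m$ grows, $\Omega(\ln(m)/\beta)$ episodes are necessary, even to find a good policy with two factors and known latent dynamics. Conversely, $100\ln(m)/\beta$ episodes suffice, plus a polynomial in the other parameters. When the atom alphabet is finite, $\beta\le 4/9$ and all parameters except $m$ are fixed, the minimax coefficient of $\ln m$ lies between $2/\beta-3$ and $2/\beta-1$. Our upper bounds are statistical: the algorithm is not computationally efficient.

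## 1 Introduction

Suppose a robot learns to move objects while watching them through a camera, and we install a camera with twice as many pixels. The objects and their dynamics are unchanged, so we might hope that the robot needs no additional experience. It does have more to learn, however, because it must work out which object each new pixel describes.

The Factored Block MDP of Misra et al. (2021) captures this situation. Their algorithm `FactoRL` groups the $m$ atoms of an observation by testing every pair for independence, assuming that atoms of the same factor are at least $\beta$-dependent. It draws on the order of $\ln(m)/\beta^4$ samples for each time step, action and exploration policy. A better test can help only so much, since deciding a single pair with error probability $1/m$ can require $\Omega(\ln(m)/\beta^2)$ samples. This leads to our question: *must a finer observation cost more episodes, and if so, how many?*

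**Contributions.** We show that it must, and that the worst-case cost is about $2/\beta$ episodes per unit of $\ln m$ over any fixed finite alphabet. We first construct instances that satisfy the assumptions of `FactoRL`, but where fewer episodes leave the agent essentially no better off than acting blindly (Section 3). We then give an algorithm showing that these instances are nearly the hardest possible (Section 4). For arbitrary countable alphabets it matches the lower bound up to an absolute constant as $m$ grows. Its coefficient of $\ln m$ does not depend on the horizon, the actions, the latent structure or the function classes. It beats the $1/\beta^2$ cost of a single test because many atoms can be pairwise dependent only if nearly all of them depend much more strongly on the group. Related work is discussed in Appendix A.

*To our knowledge, these are the first matching bounds on how the sample complexity of Factored Block MDPs grows with the number of atoms.*

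## 2 The Factored Block MDP Setting

**Notations:** We write $[n]=\{1,\dots,n\}$, and $x[K]$ for the coordinates of $x$ in $K$. Total variation is half the $L_1$ distance. For a law $Q$ over atoms, let $\mathrm{dep}_Q(u,v)=\|Q_{uv}-Q_u\otimes Q_v\|_{\rm TV}$.

**Definition 1** (Misra et al., 2021). *A **Factored Block MDP** has latent states in $\{0,1\}^d$, actions $\mathcal A$, horizon $H$ and a fixed start state. At step $h$ the agent sees only $x_h\in\mathscr X^m$, where the alphabet $\mathscr X$ is countable. Transitions and emissions factor as*
$$T(s'\mid s,a)=\prod_i T_i(s'[i]\mid s[pt_h(i)],a),\qquad q(x\mid s)=\prod_i q_i(x[ch_h(i)]\mid s[i]).$$
*Here $|pt_h(i)|\le\kappa$, the sets $ch_h(i)$ partition $[m]$, and $q_i(\cdot\mid0)$ and $q_i(\cdot\mid1)$ have disjoint supports. All of these may vary with $h$.*

**Technical Assumptions.** We keep the assumptions of `FactoRL`. Every reachable assignment to at most $2\kappa$ factors is reached by some policy with probability at least $\eta$. The other three assumptions follow. Throughout, $\beta\in(0,1/2)$, and $\mathbb P_D$ is the law of the observation when the state has law $D$.

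**Assumption 1** (Margin). *Draw an action and a reachable value of the parents of a nonconstant factor $i$ uniformly. Their conditional laws given $s'[i]=0$ and given $s'[i]=1$ are at least $\sigma$ apart in total variation.*

**Assumption 2** (Atom Dependency). *For every step and every $D$, distinct atoms $u,v$ of the same factor satisfy $\mathrm{dep}_{\mathbb P_D}(u,v)\ge\beta$.*

**Assumption 3** (Realizability). *The agent knows classes $\mathcal F$ and $\mathcal G$. For every step, every $P=\mathbb P_D$ and all $u\ne v$, some $f\in\mathcal F$ equals $P_{uv}/(P_{uv}+P_uP_v)$ wherever the denominator is positive. For every step, factor $i$ and law $\rho$ on $\{0,1\}$, some $g\in\mathcal G$ satisfies*
$$g(x,a,x'[ch(i)])=\frac{T_i(s'[i]\mid s,a)}{T_i(s'[i]\mid s,a)+\rho(s'[i])},$$
*where $s,s'$ are the states that emit $x,x'$. Members of $\mathcal G$ read their last argument through a one-bit decoder.*

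**Model Class.** We take $\mathcal F$ to be finite, and set $\mathcal W=\{\mathbf 1\{f>1/2\}:f\in\mathcal F\}$. A law $Q$ on a set of atoms is *admissible* if every pair $u\neq v$ has a *witness* $w\in\mathcal W$ with
$$\mathbb E_{Q_{uv}}[w]-\mathbb E_{Q_u\otimes Q_v}[w]=\mathrm{dep}_Q(u,v)\ge\beta .$$
By Assumptions 2 and 3, the atoms of one factor have an admissible law under every $D$.

Since $\rho$ ranges over a continuum, we read $\ln|\mathcal G|$ as a uniform convergence complexity, as Misra et al. allow in their Section 2. Our upper bounds use $\mathcal G$ only through Fact 1 below.

**Task Definition.** The task is to meet the guarantee of their Theorem 1. With probability $1-\delta$, for every $h\ge2$ and up to relabeling, the agent must return:

1. the partition $ch_h$;
2. policies that reach every assignment to at most $2\kappa$ factors with at least half the best possible probability;
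3. a decoder with error $O(\eta^2/(\kappa H))$ in every state, and a transition model with total variation error at most $\eta/(8H)$.

Fix the alphabet, $\delta=1/10$, upper bounds on $d,\kappa,H,|\mathcal A|,\ln|\mathcal F|,\ln|\mathcal G|$, and lower bounds on $\eta,\sigma,\beta$. We write $N^\star(m)$ for the minimax number of episodes needed for this task.

Only the first of the four stages of `FactoRL` has a cost that involves $m$. We use the others as a black box.

**Fact 1** (Misra et al., 2021, Appendices D.2–D.7). *Fix $\varrho,\delta\in(0,1)$, and replace the output of the first stage of `FactoRL` at each step $h$ by the true $ch_h$. The remaining stages use $\mathrm{poly}(d^\kappa,|\mathcal A|,H,\frac1\eta,\frac1\sigma,\frac1\varrho,\frac1\delta,\ln|\mathcal G|)$ episodes. With probability $1-\delta$ they achieve items 2 and 3, and each decoder $\widehat\phi_h$ errs with probability at most $\varrho$ in every reachable state, after a fixed relabeling of the factors and of their two values. The outputs for step $h$ use only $ch_2,\dots,ch_h$.*

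## 3 Hiding the Emission Structure with Parities

A lower bound for control must overcome two difficulties. Misplacing a few atoms must ruin the policy, and the rewards must not reveal which atoms were misplaced. A parity decoder handles both: it is sensitive to every atom, yet its value supplies only one bit per episode.

**Latent Dynamics.** Let $d=H=2$, $\mathcal A=\{0,1\}$ and $s_1=(0,0)$. The two factors of $s_2$ independently equal $a_1$ with probability $3/4$. The only reward is $\mathbf 1\{a_2=s_2[1]\}$. The optimal value is $1$, and the blind policy $a_2=a_1$ has value $3/4$.

**Emissions.** Fix $\gamma\in(0,1)$ and $k\ge6$. Each factor has $k$ known *helper* atoms. The other $m'=m-2k$ atoms are *ordinary*. An unknown $\omega\in\{0,1\}^{m'}$ assigns ordinary atom $u$ to factor 1 if $\omega_u=1$, and to factor 2 otherwise. Factor $i$ emits as follows.

1. Draw a uniform bit $Z_i$.
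2. Set each of its ordinary atoms independently to $Z_i$ with probability $(1+\gamma)/2$, and to $1-Z_i$ otherwise.
3. Pick three of its helpers uniformly, and set its other helpers to $Z_i$.
4. Fill the three picked helpers uniformly, subject to the XOR of all atoms of the factor being $s[i]$.

At step 1 we use the same rule with all ordinary atoms in factor 1, so $x_1$ says nothing about $\omega$.

## 4 AnchorRL: Matching the Lower Bound

Our algorithm compares each atom with a small set of *anchors* from each factor. An atom may be *weak* for the current anchors, meaning that the comparison gives too little evidence. Such an atom then makes a useful new anchor, and this can happen only a bounded number of times.

**Definition 2** (Score). *An $(I,\ell,M)$-score for batch size $n$ is a statistic $S(u,V)\ge0$, defined for $u\notin V$ and $|V|\le\ell$, with $S(u,\emptyset)=0$. It is computed from the atoms $u$ and $V$ of any $n'\le n$ observations. For each admissible $Q$ there is also a relation "$u$ is weak for $V$", which always holds when $V=\emptyset$. We require:*

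- *(S1) If the values of $u$ are fixed and those of $V$ are i.i.d. from any law, then $\mathbb E e^{S}\le M$.*
- *(S2) If the observations are i.i.d. from $Q$ and $u$ is not weak for $V$, then $\mathbb E e^{-S}\le Me^{-In'}$.*
- *(S3) A sequence of distinct atoms, each weak for the set of its predecessors, has length at most $\ell$.*

Appendix C constructs a score with $I=\beta/81$ for any alphabet, and one with $I$ arbitrarily close to $\frac12\ln\frac1{1-\beta}$ for finite alphabets.

**Grouping with Advice.** The agent does not know which atoms are weak. Naming an anchor outright takes $\log_2m$ bits, which is too many to guess and verify. Algorithm 1 instead names it by its rank in a random order that favors atoms with little evidence.

Its data are $R$ batches of $n$ observations. Each observation comes with a *context* $c\in\{0,1\}^d$, which stands for the previous latent state. Its *advice* consists of sets $K_1,\dots,K_d\subseteq[d]$ of size $\kappa$ and at most $L=d2^\kappa\ell$ instructions $(r,i,z,p)$, with $r\in[R]$, $i\in[d]$, $z\in\{0,1\}^\kappa$ and rank $p\le J$. All runs share independent $\mathrm{Exp}(1)$ seeds $\xi^{i,k}_u$.

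---

**Algorithm 1** `Group`(observations, contexts, advice)

1. Initialize anchor sets $V_{i,z}=\emptyset$ and tallies $\Gamma_i(u)=0$.
2. **For** $r=1,\dots,R$:
   - Let $U$ be the set of atoms that are not yet anchors.
   - Execute the instructions $(r,i,z,p)$ in order. To choose the $k$th anchor of factor $i$, add to $V_{i,z}$ the atom of $U$ with the $p$th smallest key $\xi_u^{i,k}\exp(\sum_j\Gamma_j(u))$.
   - For each non-anchor $u$ and each $i,z$, add to $\Gamma_i(u)$ the score $S(u,V_{i,z})$ on the observations of batch $r$ with $c[K_i]=z$.
3. **Return** the partition that gives each anchor to its factor and every other atom $u$ to $\arg\max_i\Gamma_i(u)$. Runs with ill-formed advice are discarded.

---

**Removing the Advice.** Algorithm 2 tries every advice string. The resulting list of partitions is short enough that selecting from it is cheap. Appendix D sets $R,n,J,\alpha$ and $\varrho$.

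---

**Algorithm 2** `AnchorRL`

1. Collect $Rn$ episodes by always playing one fixed action. Let $\widehat\phi_1$ be constant.
2. **For** $h=2,\dots,H$:
   - Decode the contexts of these same episodes with $\widehat\phi_{h-1}$.
   - Run `Group` on their observations $x_h$, with every advice string and every context sequence that differs from the decoded one in at most $\alpha Rn$ episodes.
   - Select $\widehat{ch}_h$ from the outputs using fresh episodes (Lemma 6).
   - Run the last three stages of `FactoRL` with $\widehat{ch}_h$ and accuracy $\varrho$, using fresh episodes.

---

## 5 Theoretical Analysis and Discussion

**Theorem 1** (Lower Bound). *Let $\gamma=\sqrt{2\beta}$, $k=\lceil6/(1-\gamma)\rceil$ and $m>2k$. The instances of Section 3 satisfy the assumptions of Section 2 with $\sigma=1/2$, $\eta=3/16$, $|\mathcal F|\le4$, and a one-parameter class $\mathcal G$ whose only decoder is parity. Consider any agent that uses $n$ episodes, even one that knows the latent MDP and is shown the latent states after each episode. For some $\omega$, the expected value of its output policy is at most*

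- *(a) $3/4+o(1)$ as $m\to\infty$, if $\beta$ and $\epsilon\in(0,1)$ are fixed and $n\le(1-\epsilon)\,4\ln m\big/\ln\frac1{1-2\beta}$;*
- *(b) $0.76$, if $\beta\le1/4$ and $n+1\le\ln(1+\beta(m-2k))/(100\beta)$.*

**Theorem 2** (Upper Bound). *Under the assumptions of Section 2, `AnchorRL` solves the task with probability $1-\delta$ within the following numbers of episodes.*

- *(a) For any countable alphabet,*
$$\frac{100\ln m}{\beta}+\mathrm{poly}\Big(d^\kappa,|\mathcal A|,H,\frac1\eta,\frac1\sigma,\frac1\beta,\frac1\delta,\ln|\mathcal F|,\ln|\mathcal G|\Big).$$
- *(b) For a finite alphabet and any $\epsilon>0$, as $m\to\infty$ with everything else fixed,*
$$(1+\epsilon+o(1))\,\frac{2\ln m}{\ln\frac1{1-\beta}}.$$

**Corollary 3** (Price of Resolution). *Fix a finite alphabet with at least two symbols, $\beta\le4/9$, and any bounds on the other parameters that admit the instances of Theorem 1. Then*
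$$\frac2\beta-3\le\frac{4}{\ln\frac1{1-2\beta}}\le\liminf_{m\to\infty}\frac{N^\star(m)}{\ln m}\le\limsup_{m\to\infty}\frac{N^\star(m)}{\ln m}\le\frac{2}{\ln\frac1{1-\beta}}\le\frac2\beta-1 .$$

**Discussion.** The proofs are in Appendices B–D. For $\beta=0.1$, Corollary 3 puts the asymptotic cost between $12.4$ and $13.2$ episodes per doubling of $m$. This rate is the same for two factors and horizon two as for any larger fixed problem.

Assumption 2 is essential. Letting $\beta\to0$ in Theorem 1(b) shows that $\Omega(m)$ episodes are needed without it. It also matters that the assumption covers *all* pairs. If the $\beta$-dependent pairs merely form a connected graph on each factor, the lower bound rises to $\Omega(\ln(m)/\beta^2)$ (Remark 1).

Our results have three limitations. `AnchorRL` enumerates exponentially many advice strings, so it lacks the oracle efficiency of `FactoRL`. For infinite alphabets we determine the coefficient only up to an absolute constant. Finally, we treat $\ln|\mathcal F|$ and $\ln|\mathcal G|$ as separate parameters, and in an application they may themselves grow with $m$.

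**Conclusion.** The logarithm in the guarantee of `FactoRL` cannot be removed, but it can be separated from the cost of exploration and its coefficient reduced to order $1/\beta$. Whether an oracle-efficient algorithm can attain this rate remains open.

## Appendix Organization

- Appendix A discusses related work.
- Appendix B proves Theorem 1.
- Appendix C constructs the two scores.
- Appendix D proves Theorem 2 and Corollary 3.

## A Related Work

Later work on rich observations has sharpened the guarantees for small latent state spaces (Mhammedi et al., 2023) and shown that many latent classes become intractable under unrestricted emissions (Amortila et al., 2024). Rosenberg & Mansour (2021) study unknown parent sets when the factors are observed. None of these settings involves grouping atoms.

The closest statistical results concern clustering. Bunea et al. (2020) find minimax rates for variable clustering with block covariance, which have order $\ln(m)/\beta$ for large Gaussian clusters with covariance gap $\beta$. Ndaoud (2022) gives the sharp recovery threshold for two Gaussian components, and Dreveton et al. (2024) relate clustering error to Chernoff information. These works anticipate our lower bound for *recovering the partition*, and our overlap estimate is of the same kind. Theorem 1 adds that the cost persists for control, despite the information in rewards and latent states. Theorem 2 attains the rate with no parametric model and no requirement that atoms of a factor resemble one another. Ryabko (2017) and Raman & Varshney (2017) study clustering by independence and by empirical information.

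We borrow several techniques. Lemma 3 uses a swap-based betting statistic in the spirit of Podkopaev et al. (2023), with a perceptron-style potential. Lemma 4 combines Goppa's maximum mutual information rule (see Csiszár & Körner, 2011) with correlation rounding (Barak et al., 2011; Raghavendra & Tan, 2012). Lemma 5 uses boosting weights (Freund & Schapire, 1997) and describes a sample by its rank among exponential clocks, as in Li & El Gamal (2018).

## B Analysis of the Lower Bound

**Lemma 1** (Valid Instances). *The instances satisfy the assumptions as stated in Theorem 1.*

*Proof.* Parity decodes each factor, so the supports are disjoint. Every state is reachable with probability at least $3/16$. Given $s_2[i]$, a uniform action equals it with probability $3/4$, so $\sigma=1/2$. The required functions $g$ depend only on the action, the parity and the parameter $\rho$.

Any two of the three picked helpers are uniform and independent, whatever XOR is required of the three. Hence the law of any two atoms is the same as if the picked helpers were fair coins. In particular it does not depend on the state, and its marginals are uniform. In the $\pm1$ encoding, the correlation of two atoms is $0$ across factors. Within a factor it is
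$$\gamma^2,\qquad \gamma(1-3/k),\qquad\text{or}\qquad\frac{(k-3)(k-4)}{k(k-1)}\ge1-\frac6k,$$
according as zero, one or two of the atoms are helpers. So four functions suffice for $\mathcal F$. Since $1-6/k\ge\gamma$, all three values are at least $\gamma^2=2\beta$. For uniform bits, $\mathrm{dep}$ is half the absolute correlation. $\square$

Draw $\omega$ uniformly, and regard the evaluation of the output policy as episode $n+1$. The bits $Z_i$ and the ordinary atoms at step 2 do not depend on the actions, so we draw them for all episodes in advance. Let $Z$ collect the bits $Z_i$, let $X_u\in\mathbb F_2^{n+1}$ list the values of ordinary atom $u$, and set $Y=\sum_u\omega_uX_u\in\mathbb F_2^{n+1}$.

Given $Z$, the pairs $(\omega_u,X_u)$ are i.i.d. Let $P_i$ be the law of $X_u$ given $Z$ when $u$ belongs to factor $i$. Define the overlap $\mathrm{ov}(Z)=\sum_y\min\{P_1(y),P_2(y)\}$.

**Lemma 2** (Parities Look Random). *Let $\Delta$ be the total variation distance between $(Z,X,Y)$ and $(Z,X,Y')$, where $Y'$ is uniform and independent of $(Z,X)$. Then*
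$$\Delta\le\mathbb E\min\big\{1,\ 2^n\exp\big(-m'(1-\gamma)\,\mathrm{ov}(Z)/2\big)\big\}.$$

*Proof.* Given $(Z,X)$, the labels $\omega_u$ are independent. So for $t\in\mathbb F_2^{n+1}\setminus\{0\}$,
$$\big|\mathbb E[(-1)^{t\cdot Y}\mid Z,X]\big|=\prod_{u:\,t\cdot X_u=1}\frac{|P_1(X_u)-P_2(X_u)|}{P_1(X_u)+P_2(X_u)}.$$
Given $Z$, the $X_u$ are i.i.d. from $(P_1+P_2)/2$. The conditional expectation of this product is therefore
$$\Big(1-\sum_{y:\,t\cdot y=1}\min\{P_1(y),P_2(y)\}\Big)^{m'}.$$
Flipping a fixed coordinate in the support of $t$ exchanges $\{t\cdot y=0\}$ with $\{t\cdot y=1\}$, and multiplies each $P_i(y)$ by at least $\frac{1-\gamma}{1+\gamma}$. Hence the sum is at least $\frac{1-\gamma}2\mathrm{ov}(Z)$. Finally, the distance of a law from uniform is at most half the sum of the absolute values of its nontrivial Fourier coefficients. $\square$

**Proof of Theorem 1.** In episode $j$, the helpers of factor 1 must have XOR $s_2[1]\oplus Y_j$. Those of factor 2 must have XOR $s_2[2]\oplus Y_j\oplus\bigoplus_uX_u[j]$. The entire interaction, including the revealed states, can thus be generated from $(Z,X,Y)$ without knowing $\omega$. Replacing $Y$ by $Y'$ changes the expected final reward by at most $\Delta$.

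After this replacement, the law of the final observation depends on $s_2$ only through $s_2[1]\oplus s_2[2]$. This bit is $0$ with probability $10/16$, and then the best guess of $s_2[1]$ is right with probability $9/10$. Otherwise every guess is right with probability $1/2$. So the expected value of the output policy is at most $\frac9{16}+\frac3{16}+\Delta=\frac34+\Delta$.

It remains to bound $\Delta$. Let $N\sim\mathrm{Bin}(n+1,1/2)$ count the episodes with $Z_1\ne Z_2$. The laws $P_1$ and $P_2$ differ only on these coordinates, and
$$\mathrm{ov}(Z)\ge\frac{1-\gamma}{N+1}(1-\gamma^2)^{N/2},\qquad \mathrm{ov}(Z)\ge\frac12(1-\gamma^2)^N.\tag{1}$$
For the first bound, keep the vectors that agree with $Z_1$ on exactly $\lfloor N/2\rfloor$ of these coordinates, and use $\binom N{\lfloor N/2\rfloor}\ge2^N/(N+1)$. The second is Le Cam's inequality $\mathrm{ov}\ge\frac12(\sum_y\sqrt{P_1(y)P_2(y)})^2$.

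*(a)* Extra episodes can be ignored, so let $n$ be the largest allowed integer. With probability $1-o(1)$ we have $N\le(1+\epsilon)n/2$, and then $(1-\gamma^2)^{N/2}\ge m^{-(1-\epsilon^2)}$. By (1), $m'\,\mathrm{ov}(Z)=\Omega(m^{\epsilon^2}/\ln m)$. Since $n=O(\ln m)$, Lemma 2 gives $\Delta=o(1)$.

*(b)* Put $y=\beta m'$. Since $1-2\beta\ge e^{-4\beta}$, we have $(1-2\beta)^{n+1}\ge(1+y)^{-1/2}$. Since $\ln(1+y)\le y/\sqrt{1+y}$, we also have $100(n+1)\le m'/\sqrt{1+y}$. Thus $m'(1-2\beta)^{n+1}\ge100(n+1)$. As $(1-\gamma)/4\ge1/14$, Lemma 2 and (1) give $\Delta\le2^ne^{-7(n+1)}<0.01$.

Both bounds hold on average over $\omega$, and hence for some $\omega$. $\square$

**Remark 1.** The argument for (a) works for any fixed $\gamma$ and $k$, with $\gamma^2$ in place of $2\beta$. Take $\beta\le1/10$, $\gamma=4\beta$ and $k=6$. Every helper is then $\beta$-dependent with every other atom of its factor, so the $\beta$-dependent pairs form a connected graph. The threshold becomes $4\ln m/\ln\frac1{1-16\beta^2}=\Omega(\ln(m)/\beta^2)$.

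## C Testing an Atom Against a Set of Anchors

In this appendix $y$ denotes the value of atom $u$, and $z$ the vector of values of the anchors $V$.

### C.1 Arbitrary alphabets

**Lemma 3.** *For every $n$ there is a score with $I=\beta/81$, $\ell=\lceil2/\beta\rceil$ and $M=2|\mathcal F|^\ell$.*

*Proof.* Let $|V|=k\ge1$, and split the observations into $\lfloor n'/3\rfloor$ triples. For a triple $(y^j,z^j)_{j=1}^3$ and a choice $(w_v)\in\mathcal W^V$, set
$$g_j=\frac1k\sum_{v\in V}w_v(y^1,z^j[v]),\qquad\lambda_j=\frac{g_j-g_3}7,\qquad \psi=\frac{2(1-\lambda_2)}{(1-\lambda_1)+(1-\lambda_2)}.$$
Let $S$ be the larger of $0$ and $\max_{(w_v)}\sum_{\rm triples}\ln\psi$. With the convention $\mathrm{dep}_Q(v,v)=1$, define
$$B(V)=\sum_{v,v'\in V}\mathrm{dep}_Q(v,v'),\qquad b=\frac1k\sum_{v\in V}\mathrm{dep}_Q(u,v)\ge\beta .$$
Call $u$ weak for $V$ if $b<B(V)/(4k^2)$.

*(S1).* Swapping $z^1$ and $z^2$ turns $\psi$ into $2-\psi$, so $\mathbb E\psi=1$. The triples are independent, and hence $\mathbb Ee^S\le1+|\mathcal F|^\ell$.

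*(S2).* Take $w_v$ to be a witness for $(u,v)$, and let $\nu=\mathbb E\,\mathrm{Var}(g_2\mid y^1)$. An event about atom $v$ and an event about atom $v'$ have covariance at most $\mathrm{dep}_Q(v,v')/2$. Since $u$ is not weak, $\nu\le B(V)/(2k^2)\le2b$.

Given $y^1$, the variables $g_1,g_2,g_3$ are independent, and $g_2,g_3$ have the same law. Therefore
$$\mathbb E\lambda_1=\frac b7,\qquad\mathbb E\lambda_2=0,\qquad\mathbb E\lambda_1\lambda_2=\frac\nu{49},\qquad\mathbb E\lambda_2^2=\frac{2\nu}{49}.$$
As $|\lambda_j|\le1/7$,
$$\frac{1-\lambda_1}{1-\lambda_2}=(1-\lambda_1)(1+\lambda_2)+\lambda_2^2\,\frac{1-\lambda_1}{1-\lambda_2}\le(1-\lambda_1)(1+\lambda_2)+\frac43\lambda_2^2 .$$
The right side has expectation $1-\frac b7+\frac{5\nu}{147}\le1-\frac{11b}{147}$. Since $\frac1\psi=\frac12+\frac12\cdot\frac{1-\lambda_1}{1-\lambda_2}$, we get $\mathbb E[1/\psi]\le1-\beta/27$. Thus $\mathbb Ee^{-S}\le(1-\beta/27)^{\lfloor n'/3\rfloor}\le2e^{-\beta n'/81}$.

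*(S3).* Let $B_k$ be the value of $B$ on the first $k$ atoms of the sequence. Then $B_1=1$, and weakness gives $B_{k+1}=B_k+2kb+1\le(1+\frac1{2k})B_k+1$. By induction $B_k\le2k$. Admissibility gives $B_k\ge\beta k^2$, so $k\le2/\beta$. $\square$

### C.2 Finite alphabets

**Lemma 4.** *Let $\mathscr X$ be finite and $0<\beta'<\beta$. For every $n$ there is a score with*
$$I=\frac12\ln\frac1{1-\beta'},\qquad\ell=1+\Big\lceil\frac{\ln|\mathscr X|}{2(\beta-\beta')^2}\Big\rceil,\qquad M=(n+1)^{|\mathscr X|^{\ell+1}}.$$

*Proof.* Let $\widehat P$ be the empirical law of $(y,z)$, and set $S=n'\,\mathrm{KL}(\widehat P\,\|\,\widehat P_y\otimes\widehat P_z)$. There are at most $M$ possible values of $\widehat P$. For independent draws $z,z'$ of the anchors, define
$$\mathrm{sep}(u\mid V)=\mathbb E\,\|Q_{u\mid z}-Q_{u\mid z'}\|_{\rm TV}^2 .$$
Call $u$ weak for $V$ if $\mathrm{sep}(u\mid V)<\beta'$. By Jensen's inequality, enlarging $V$ cannot decrease $\mathrm{sep}$.

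*(S1).* Suppose the $y$ values are fixed and the $z$ values are i.i.d. from $P'$. By the method of types (Csiszár & Körner, 2011, Chapter 2), each $\widehat P$ has probability at most $\exp(-n'\,\mathrm{KL}(\widehat P\|\widehat P_y\otimes P'))\le e^{-S}$. Summing over $\widehat P$ gives $\mathbb Ee^S\le M$.

*(S2).* Let $P$ be the law of $(y,z)$, and let $A$ be the matrix with entries $\sqrt{P(y,z)}$. Each $\widehat P$ has probability at most $\exp(-n'\,\mathrm{KL}(\widehat P\|P))$. By Jensen's inequality,
$$-\mathrm{KL}(\widehat P\|P)-\mathrm{KL}(\widehat P\|\widehat P_y\otimes\widehat P_z)\le2\ln\sum_{y,z}\sqrt{P(y,z)\widehat P_y(y)\widehat P_z(z)}\le2\ln\|A\|_{\rm op}.$$
Hence $\mathbb Ee^{-S}\le M\|A\|_{\rm op}^{2n'}$. Any two laws satisfy $(\sum\sqrt{pp'})^2\le1-\|p-p'\|_{\rm TV}^2$, so
$$\|A\|_{\rm op}^4\le\|A^\top A\|_F^2=\mathbb E\Big(\sum_y\sqrt{Q_{u\mid z}(y)Q_{u\mid z'}(y)}\Big)^2\le1-\mathrm{sep}(u\mid V)\le1-\beta'.$$

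*(S3).* Write the sequence as $v_1,\dots,v_k,u$ with $k\ge1$. By the chain rule, there is some $v=v_j$ whose mutual information with $u$, given $V=\{v_1,\dots,v_{j-1}\}$, is at most $\ln|\mathscr X|/k$. Pinsker's and Jensen's inequalities give
$$\big\|Q_{uv}-\mathbb E[Q_{u\mid z}\otimes Q_{v\mid z}]\big\|_{\rm TV}\le\sqrt{\ln|\mathscr X|/(2k)}.$$
We also have the identity
$$\mathbb E[Q_{u\mid z}\otimes Q_{v\mid z}]-Q_u\otimes Q_v=\tfrac12\,\mathbb E\big[(Q_{u\mid z}-Q_{u\mid z'})\otimes(Q_{v\mid z}-Q_{v\mid z'})\big].$$
By Cauchy–Schwarz, half the $L_1$ norm of the right side is at most $\sqrt{\mathrm{sep}(u\mid V)\,\mathrm{sep}(v\mid V)}$. This is less than $\beta'$, because $v$ is weak for $V$ by hypothesis and $u$ is weak for $V$ by monotonicity. Thus $\beta\le\mathrm{dep}_Q(u,v)<\beta'+\sqrt{\ln|\mathscr X|/(2k)}$, which gives $k+1\le\ell$. $\square$

## D Theoretical Analysis of AnchorRL

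Fix a step $h$ and an $(I,\ell,M)$-score with $I\le1$. If there are fewer than $d$ factors, pad with constant factors that emit no atoms. Let $K_i\supseteq pt_h(i)$ have size $\kappa$.

Condition on the true contexts $s_{h-1}$ of the $Rn$ episodes. The blocks $x_h[ch_h(i)]$ are then independent across episodes and factors. Each has an admissible law $Q_{i,z}$ determined by $z=s_{h-1}[K_i]$.

### D.1 Short advice suffices

**Lemma 5.** *For $\delta'\in(0,1)$ put*
$$\delta_0=\frac{\delta'}{dR+3L+d},\qquad M_0=M^{2^\kappa},\qquad\Lambda=M_0^{dR},\qquad J=\frac{d\Lambda e^{In}}{\delta_0^2}.$$
*Suppose that*
$$IRn\ge\ln m+R\ln(2M_0/\delta_0)+\ln(\Lambda/\delta_0).\tag{2}$$
*Then with probability $1-\delta'$, some advice makes `Group`, run with the true contexts, return the true partition.*

*Proof.* We define an ideal run that knows the instance, show that it succeeds, and show that advice can reproduce it.

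*The ideal run.* Use the sets $K_i$ above. Give each non-anchor $u\in ch_h(i)$ the weight $e^{-\Gamma_i(u)}$. Call it weak if, under $Q_{i,z}$, it is weak for $V_{i,z}$ for some $z$ that occurs in the data. Define targets
$$\tau_r=m\,(2M_0e^{-In}/\delta_0)^r.$$
Before batch $r$, repeat the following for each factor $i$ while its weak atoms have total weight above $\tau_r/2$. Choose as its $k$th anchor the weak atom that minimizes $\xi_u^{i,k}e^{\Gamma_i(u)}$, and add it to the first $V_{i,z}$ for which it is weak. By (S3), each $V_{i,z}$ receives at most $\ell$ atoms, so there are at most $L$ selections.

Let $\mathcal H_i$ consist of all seeds of factor $i$ and all values of its atoms. The $\mathcal H_i$ are independent. The anchors of factor $i$ and the weights of its atoms depend only on $\mathcal H_i$, and the anchors used on a batch depend only on seeds and earlier batches. We may therefore apply (S1) batch by batch to each other factor. For every non-anchor $u\in ch_h(i)$, after any round,
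$$\mathbb E\Big[\exp\Big(\sum_{j\ne i}\Gamma_j(u)\Big)\,\Big|\,\mathcal H_i\Big]\le\Lambda.\tag{3}$$

*The weights meet their targets.* Let $W_{i,r}$ be the total weight in factor $i$ after batch $r$, so $W_{i,0}\le\tau_0$. Suppose $W_{i,r-1}\le\tau_{r-1}$. Scores are nonnegative, so the atoms that remain weak contribute at most $\tau_r/2$ to $W_{i,r}$. Applying (S2) for each $z$, the other atoms contribute at most $M_0e^{-In}\tau_{r-1}=\delta_0\tau_r/2$ in conditional expectation. By Markov's inequality, except with probability $dR\delta_0$,
$$W_{i,r}\le\tau_r\quad\text{for all }i,r.\tag{4}$$

*The output is correct.* A non-anchor $u\in ch_h(i)$ is misplaced only if $\sum_{j\ne i}\Gamma_j(u)\ge\Gamma_i(u)$. By (3), this happens for some such $u$ with probability at most $\Lambda W_{i,R}$ given $\mathcal H_i$. Condition (2) says that $\Lambda\tau_R\le\delta_0$. So the probability that (4) holds and some atom is misplaced is at most $d\delta_0$.

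*Every anchor has small rank.* Consider the $k$th selection for factor $i$, if it occurs. Suppose it takes place in round $r$ and selects $u$. Put $y=2\Lambda/(\delta_0^2\tau_r)$. The seeds $\xi^{i,k}$ are independent of the other factors and of the earlier history of factor $i$. By Markov's inequality, each of the following fails with probability at most $\delta_0$.

1. We have $\xi_u^{i,k}e^{\Gamma_i(u)}\le2/(\delta_0\tau_r)$. Indeed, this minimum is exponential with rate above $\tau_r/2$.
2. We have $\exp(\sum_{j\ne i}\Gamma_j(u))\le\Lambda/\delta_0$. This uses (3), since $u$ and $r$ are determined by $\mathcal H_i$.
3. At most $(y/\delta_0)\sum_jW_{j,r-1}$ atoms $v\in U$ satisfy $\xi_v^{i,k}e^{\Gamma_{i(v)}(v)}\le y$, where $i(v)$ is the true factor of $v$. Indeed, each does so with probability at most $y$ times its weight.

By items 1 and 2, the key of $u$ in Algorithm 1 is at most $y$. Tallies are nonnegative, so item 3 counts every atom whose key is at most $y$. Under (4), the rank of $u$ is therefore at most
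$$\frac{yd\tau_{r-1}}{\delta_0}=\frac{d\Lambda e^{In}}{\delta_0^2M_0}\le J.$$
Listing these ranks as instructions reproduces the ideal run. The total failure probability is at most $(dR+d+3L)\delta_0=\delta'$. $\square$

### D.2 Selecting from a list

**Lemma 6.** *Suppose $\widehat\phi_{h-1}$ has error at most $\varrho\le4^{-\kappa}\beta/16$, and a list $\mathcal L$ of partitions contains the true one. It can be identified with probability $1-\delta'$ from $C\ln(|\mathcal L|(2d)^\kappa|\mathcal F|/\delta')$ fresh episodes, where $\delta'\le1/2$ and $1\le C=O(16^\kappa/\beta^2)$.*

*Proof.* Let $(c,x)$ and $(c',x')$ be the true contexts and the observations of two independent episodes under the fixed action. For atoms $u\ne v$ define
$$\Theta(u,v)=\min_{|K|=\kappa}\ \max_{z,\,w\in\mathcal W}\ \mathbb E\Big[\mathbf 1\{c[K]=c'[K]=z\}\big(w(x[u],x[v])-w(x[u],x'[v])\big)\Big].$$
If $u\in ch_h(i)$ and $v\notin ch_h(i)$, the atoms are independent given $c[K_i]$, so $\Theta\le0$. Suppose instead that they share a factor. For every $K$, some $z$ has probability at least $2^{-\kappa}$, and the factor's law given $c[K]=z$ is admissible. Hence $\Theta\ge4^{-\kappa}\beta$.

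Using decoded contexts changes each expectation by at most $2\varrho\le4^{-\kappa}\beta/8$. Estimating every expectation to within $4^{-\kappa}\beta/8$ therefore decides whether $u$ and $v$ share a factor.

For every two distinct partitions in $\mathcal L$, fix a pair of atoms on which they disagree. Hoeffding's inequality and a union bound decide these at most $|\mathcal L|^2$ pairs within the stated budget. The true partition is the only member of $\mathcal L$ consistent with all the answers. $\square$

### D.3 Completing the proofs

**Setting Hyperparameters.** For $\epsilon\in(0,1)$ set
$$\delta'=\frac\delta{4H},\quad\zeta=\frac\epsilon{2HC},\quad R=\Big\lceil\frac L\zeta\Big\rceil,\quad\alpha=\Big(\frac\zeta{d+2}\Big)^2,\quad\varrho=\min\Big\{\alpha\delta',\frac{4^{-\kappa}\beta}{16}\Big\}.$$
None of these depends on $m$. Let $n$ be the least positive integer satisfying (2), and take $J$ from Lemma 5.

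**Correctness.** Order the parts of every partition by their least atom. Consider an auxiliary execution in which the stages of `FactoRL` always receive the true partitions. Its decoders are independent of the $Rn$ shared episodes, and they satisfy Fact 1 except with probability $\delta'$. Fix such decoders and relabel the contexts to match them. This preserves the sizes of the parent sets.

At each step, three events can fail, each with probability at most $\delta'$.

1. At most $\alpha Rn$ contexts are decoded wrongly, by Markov's inequality. The true context sequence is then among those tried.
2. With the true contexts, some advice yields $ch_h$, by Lemma 5.
3. If the list contains $ch_h$, it is selected, by Lemma 6.

If none fails, induction on $h$ shows that the actual execution coincides with the auxiliary one and solves the task. The total failure probability is at most $\delta'+3H\delta'\le\delta$.

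**Counting Episodes.** At most $(e2^d/\alpha)^{\alpha Rn}$ context sequences are tried. This is at most $e^{\zeta Rn}$, because $\alpha\ln(e2^d/\alpha)\le(d+2)\sqrt\alpha$. There are at most $d^{\kappa d}(2Rd2^\kappa J)^L$ advice strings. Since $LIn\le\zeta Rn$,
$$\ln|\mathcal L|\le2\zeta Rn+\kappa d\ln d+L\ln\big(2Rd^22^\kappa\Lambda/\delta_0^2\big).$$
Through Lemma 6, the first term costs at most $HC\cdot2\zeta Rn=\epsilon Rn$ episodes over all steps. Adding the shared episodes and the cost in Fact 1, the total is at most
$$(1+\epsilon)Rn+\mathrm{poly}\Big(d^\kappa,|\mathcal A|,H,\frac1\eta,\frac1\sigma,\frac1\beta,\frac1\delta,\frac1\epsilon,\ell,\ln M,\ln|\mathcal F|,\ln|\mathcal G|\Big).\tag{5}$$

**Proof of Theorem 2.** For (a), use Lemma 3 with $\epsilon=1/5$. By (2), $Rn$ exceeds $81\ln(m)/\beta$ by at most a polynomial in the other parameters. Now apply (5), noting that $81\cdot\frac65<100$.

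For (b), use Lemma 4. Here $\ln M=O(\ln(n+1))$, so (2) gives $Rn=(1+o(1))\ln(m)/I$. The polynomial in (5) is then polynomial in $\ln\ln m$, and so is $o(\ln m)$. Taking $\beta'$ close to $\beta$ and shrinking $\epsilon$ proves the claim. $\square$

**Proof of Corollary 3.** An agent that solves the task finds $ch_2$ with probability at least $0.9$. On the instances of Section 3, it can then play the parity of the part containing the helpers of factor 1. This policy has expected value at least $0.9$, so Theorem 1(a) bounds the lower limit. Theorem 2(b) bounds the upper limit.

For the leftmost inequality, put $y=2\beta\le8/9$ and use $\ln\frac1{1-y}\le y/\sqrt{1-y}$ and $\sqrt{1-y}\ge1-3y/4$. For the rightmost, use $\ln\frac1{1-\beta}\ge2\beta/(2-\beta)$. $\square$
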